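# Instance-wise Rates for Conic Descent and a Rank Threshold for its Greedy Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic descent minimizes a smooth convex function over a cone with error $O(1/k)$. On the positive semidefinite cone, a heuristic rank-$r$ greedy step makes it much faster in practice. We determine what the method and the heuristic achieve on individual instances, assuming exact line searches and an objective $f(Gx)+c^Tx$ in which $f$ has a continuous positive definite Hessian.

On a general cone, if the set of greedy updates contains no solution, there is a dichotomy. Either the iterates land exactly in the optimal face and converge linearly, or the limit superior of $k$ times the error is at least $\kappa^2/16$, for an explicit geometric constant $\kappa>0$. This holds for arbitrary stationary greedy steps. With a globally optimal greedy step at every iteration, the same quantity is at most $2\kappa^2$.

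For semidefinite problems with a unique, strictly complementary solution of rank $d<n$, we obtain a threshold at $r=d$. If $r\ge d$, second-order stationary greedy steps find the exact solution in finitely many iterations. If $r<d$, the error is $\Theta(1/k)$ unless the iterates land in the optimal face, which is nongeneric for quadratic objectives. Up to conditioning, $\kappa$ is determined by the eigenvalues of the solution beyond the $r$th. We also give a modified greedy step whose stationary points have an asymptotic rate governed by the reconstruction error of the sketch.

## 1 Introduction

Consider the problem

$$
\begin{array}{ll}\text{minimize} & F(x)=f(Gx)+c^Tx\\ \text{subject to} & x\in K,\end{array}\tag{1}
$$

where $K$ is a closed, convex, pointed cone in a Euclidean space, $G$ is a linear map into $\mathbf R^m$, and $f$ has a continuous positive definite Hessian. We assume that $\nabla F$ is $L$-Lipschitz with respect to a norm $\|\cdot\|$, that $F$ has no nonzero direction of recession in $K$, and that $0$ is not a solution. Regularized least squares is the main example.

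Duchi, Hinder, Naber, and Ye [7] introduced conic descent (CD), which alternates between rescaling the iterate and adding an element of $K$ to it. They proved that the error $\epsilon_k=F(x_k)-p^\star$, where $p^\star$ is the optimal value, satisfies

$$
\epsilon_k\le\frac{2L\|x^\star\|^2}{k+2}.\tag{2}
$$

For the positive semidefinite cone, they also proposed a greedy step $X\leftarrow t^2X+UU^T$, with $U\in\mathbf R^{n\times r}$ found by local descent. It gives large gains in their experiments, even at ranks for which the factorization $UU^T$ alone performs poorly. However, the bound (2) is the same with or without it. We ask whether the greedy step changes the rate, for which $r$, and by how much.

**Prior work on lower bounds** The usual $\Omega(1/k)$ lower bound for the conditional gradient method (CG) concerns a worst-case instance whose dimension grows with $k$ [13]. On a fixed instance, Canon and Cullum [3] and Wolfe [20] showed that zigzagging toward a face of a polytope forces an error of at least $k^{-1-\gamma}$ infinitely often, for every $\gamma>0$. We start from their observation that the steps must be nonsummable while their squares are paid for by decreases in the objective. Exact $1/k$ asymptotics for a particular triangle appear in [22]. To our knowledge, no previous result gives the exponent and the constant for general instances or for block updates.

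**Rank and the positive semidefinite cone** Under an eigengap condition, CG on the spectrahedron converges linearly when the solution has rank one [9]. Block methods converge linearly under regularity assumptions when the block size reaches the rank of the solution [1, 5, 6]. Recent methods adapt the rank [16] or store a factorization whose rank may grow [10]. These results do not say what happens on a given instance when memory forces $r$ below the rank of the solution. The momentum variant of CD in [15] also uses the greedy step, and its guarantee does not depend on $r$.

**Contributions**

- We prove a lower bound for methods that rescale, add, and never overshoot. Unless the iterates enter the optimal face, the error is infinitely often at least $(\kappa^2/8-o(1))/j$ after $j$ updates, where $\kappa$ is defined in (4). This sharpens the Canon-Cullum-Wolfe bound and extends it to all compact convex sets.
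- We show that the same $\kappa$ gives an upper bound for CD with globally optimal greedy steps. Off the optimal face, this determines $\limsup k\epsilon_k$ within a factor of 32, without uniqueness or strict complementarity.
- For semidefinite problems with a unique, strictly complementary, singular solution, we prove a threshold at the rank of the solution. At or above it, second-order stationary greedy steps give finite termination. Below it and off the optimal face, stationary greedy steps have $\epsilon_k\ge(\kappa^2/4-o(1))/k$ for all large $k$.
- We show that subtracting the sketch reconstruction from $X$ inside the greedy step replaces $\mathbf{tr}\,X^\star$ in (2), asymptotically, by the reconstruction error. This requires only first-order stationary points.

All results assume exact line searches, subproblem solutions, and stationary points. The rates are asymptotic and count outer iterations.

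**Notation** The solution set $\mathcal X^\star$ is compact. Since $f$ is strictly convex, all solutions share the same $y^\star=Gx^\star$ and $z=\nabla F(x^\star)$. Optimality gives $z^Tx^\star=0$ and $z^Tx\ge0$ on $K$. The *optimal face* $\Phi$ is the smallest face of $K$ containing $\mathcal X^\star$, and $x^\star$ denotes a solution in its relative interior. We write $H=\nabla^2f(y^\star)$ and define the seminorm $\|x\|_H=((Gx)^THGx)^{1/2}$. Matrices are written in capitals, with $\langle X,Y\rangle=\mathbf{tr}(XY)$ for symmetric $X$ and $Y$.

## 2 Algorithm

Algorithm 1 is the method of [7] with tolerance zero. If it stops, we regard all later iterates as equal to its output.

---
**Algorithm 1** Conic descent

---
1: $x_0=0$
2: **for** $k=0,1,2,\ldots$ **do**
3: $\quad$ choose $\eta_k\ge0$ to minimize $F(\eta x_k)$
4: $\quad$ choose $v_k\in K$ with $\|v_k\|\le1$ to minimize $\lambda_k=\nabla F(\eta_kx_k)^Tv_k$
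5: $\quad$ **if** $\lambda_k=0$ **then** stop with the solution $\eta_kx_k$
6: $\quad$ choose $\theta_k\ge0$ to minimize $F(\eta_kx_k+\theta v_k)$
7: $\quad$ $x_{k+1}=\eta_kx_k+\theta_kv_k$
8: $\quad$ optionally apply a greedy step to $x_{k+1}$
9: **end for**

---

Line 3 gives $\nabla F(\eta_kx_k)^T(\eta_kx_k)=0$. Convexity and smoothness then give

$$
F(\eta_kx_k)-p^\star\le-\nabla F(\eta_kx_k)^Tx^\star,\qquad F(\eta_kx_k+\theta_kv_k)\le F(\eta_kx_k)-\frac{\lambda_k^2}{2L}.\tag{3}
$$

Also, $\eta_k>0$ for $k\ge1$ because $F(x_k)<F(0)$.

To describe line 8, fix a closed and usually nonconvex cone $D\subset K$ that contains the directions $v_k$ and has convex hull $K$. A *greedy step* replaces $x$ by a point $x_+=sx+u$ with $s\ge0$, $u\in D$, and $F(x_+)\le F(x)$. It is *exact* if it minimizes $F$ over all such points. It is *stationary* if

$$
s\nabla F(x_+)^Tx=0\quad\text{and}\quad\nabla F(x_+)^Tu=0.
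$$

Exact steps are stationary, and so are steps to local minimizers. The bound (2) holds for any greedy steps.

## 3 Theory

### 3.1 Methods that do not overshoot

Every update in Algorithm 1 has the form $x\mapsto(1-\alpha)x+u$. We call the pair $(u,\alpha)$ a *move*. For a closed cone $\mathcal M\subset K\times\mathbf R$ of permitted moves, not necessarily convex, define

$$
\kappa(\mathcal M)=\inf\Big\{\sum_i\|u_i-\alpha_ix^\star\|_H\ \Big|\ (u_i,\alpha_i)\in\mathcal M,\ \sum_iu_i\in\mathcal X^\star,\ \sum_i\alpha_i=1\Big\},\tag{4}
$$

where the sums are finite.

Near the solution, a move displaces the iterate by about $u-\alpha x^\star$ and discards a fraction $\alpha$ of it. Thus $\kappa$ is the distance that must be traveled per unit discarded. Mass outside the optimal face can only be removed by discarding, and a line search limits the distance traveled. Theorem 1 balances these two effects. Its proof is in Appendix A.

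**Theorem 1.** *Suppose that $\kappa=\kappa(\mathcal M)$ is positive and finite. Let $w_j\in K$ satisfy, for all large $j$,*

$$
w_{j+1}=(1-\alpha_j)w_j+u_j,\qquad(u_j,\alpha_j)\in\mathcal M,\qquad\nabla F(w_{j+1})^T(w_j-w_{j+1})\ge0.\tag{5}
$$

*If $w_j\notin\Phi$ for infinitely many $j$, then $\limsup_j j(F(w_j)-p^\star)\ge\kappa^2/8$. If $z^Tw_j>0$ for infinitely many $j$, then this bound improves to $\kappa^2/2$.*

The last condition in (5) says that a step does not pass the minimizer on its line. Some such condition is needed, since open-loop step sizes can give faster rates [19].

**Conditional gradient variant** Homogenization gives a result for compact sets.

**Corollary 1.** *Let $F$ have the form in (1), with $\nabla^2f$ continuous and positive definite. Let $\mathcal A$ be compact, and define $p^\star$, $\mathcal X^\star$, $\Phi$, and $H$ for the minimization of $F$ over $\mathbf{conv}\,\mathcal A$. Suppose that $\mathcal A$ contains no solution. Let $x_0\in\mathbf{conv}\,\mathcal A$, and let $x_{k+1}$ minimize $F$ on a segment $[x_k,a_k]$ with $a_k\in\mathcal A$. Unless $x_k\in\Phi$ for all large $k$,*

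$$
\limsup_k k\epsilon_k\ge\tfrac18\big(\inf\mathbf E\|a-x^\star\|_H\big)^2>0,
$$

*where the infimum is over finitely supported random points $a\in\mathcal A$ with $\mathbf Ea\in\mathcal X^\star$.*

The points $a_k$ are arbitrary. In particular, the corollary covers spectral Frank-Wolfe [5] when its block size is below the rank of every solution. For $F=\frac12\|\cdot\|_2^2$ on the triangle with vertices $(\pm R,0)$ and $(0,1)$, the bound is $R^2/8$. This is exactly the limit computed in [22, Section 4.3].

### 3.2 Conic descent

Without greedy steps, each move of CD either adds or rescales, so we take $\mathcal M=(K\times\{0\})\cup(\{0\}\times\mathbf R)$. The triangle inequality gives $\kappa=2\|x^\star\|_H$, attained by the moves $(x^\star,0)$ and $(0,1)$. With greedy steps, we take $\mathcal M=D\times\mathbf R$. Then $\kappa$ is finite, and it is positive exactly when $D$ contains no solution (Lemma 1). Appendix B proves the following result.

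**Theorem 2.** *Run CD without greedy steps, or with stationary greedy steps at any set of iterations for a cone $D$ that contains no solution. Let $\kappa>0$ be the corresponding constant. Exactly one of the following holds.*

*(a) The iterates lie in $\Phi$ for all large $k$, and $\epsilon_k$ converges to zero at least linearly.*

*(b) The iterates lie outside $\Phi$ infinitely often, and $\limsup_kk\epsilon_k\ge\kappa^2/16$.*

*If an exact greedy step is taken at every iteration, then also $\limsup_kk\epsilon_k\le2\kappa^2$.*

Under these assumptions, CD therefore has no intermediate rates such as $1/k^2$, however degenerate the solution is.

## 4 Memory-efficient optimization over the positive semidefinite cone

Now let $K=\mathbf S^n_+$ with the trace norm. As in [7], line 4 returns $v_k=q_kq_k^T$, where $q_k$ is a unit eigenvector for the smallest eigenvalue of the gradient. The cone $D$ consists of the positive semidefinite matrices of rank at most $r$, and the greedy step works on

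$$
\underset{t\in\mathbf R,\ U\in\mathbf R^{n\times r}}{\text{minimize}}\quad F(t^2X+UU^T).\tag{6}
$$

In this section, *stationary* means that the gradient in $(t,U)$ vanishes. With $S$ the gradient of $F$ at the new point, this says that $t\langle S,X\rangle=0$ and $SU=0$. A stationary step is *second-order stationary* if the Hessian in $(t,U)$ is positive semidefinite.

Write $\kappa_r$ for the constant (4). We let $r=0$ mean that no greedy steps are taken, so that $\kappa_0=2\|X^\star\|_H$. Let $Z=\nabla F(X^\star)$ and $d=\dim\ker Z$. *Strict complementarity* means that $X^\star$ has rank $d$.

**Theorem 3.** *Suppose that $Z\ne0$, and let $\delta$ be its smallest positive eigenvalue.*

*(a) If $r\ge d$, then any second-order stationary greedy step taken in an iteration $k\ge4L^2(\mathbf{tr}\,X^\star)^2/\delta^2$ returns an exact solution.*

*(b) Suppose that strict complementarity holds, no solution has rank at most $r$, and all greedy steps are stationary. If $X_k\notin\Phi$ infinitely often, then $\liminf_kk\epsilon_k\ge\kappa_r^2/4$.*

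The proof is in Appendix C. Part (a) combines the rank-deficiency argument of [2, 14] with the eigengap argument used in [5, 9]. The main work is in part (b).

For a unique, strictly complementary solution, the two parts meet at $r=d$. Below this threshold and off the optimal face, exact greedy steps at every iteration give

$$
\frac{\kappa_r^2/4-o(1)}{k}\le\epsilon_k\le\frac{2\kappa_r^2+o(1)}{k}.
$$

For comparison, the Burer-Monteiro factorization of an equality-constrained problem can have spurious second-order stationary points at ranks far above that of the solution [18].

**The constant** The next result, proved in Appendix D, shows what an exact greedy step gains below the threshold. It removes the $r$ largest eigenvalues of the solution from the rate.

**Proposition 1.** *Let $r\ge1$, and suppose that the solution is unique, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Let $\gamma_-\|B\|_F\le\|B\|_H\le\gamma_+\|B\|_F$ for all symmetric $B$ whose range lies in that of $X^\star$. One can take $\gamma_->0$, and*

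$$
\frac{\gamma_-}{3}\,t_r\le\kappa_r\le2\gamma_+t_r,\qquad\text{where}\quad t_r=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}+\frac1{\sqrt r}\sum_{i>r}\sigma_i.
$$

**Landing in the optimal face** The exception in Theorem 3(b) is needed. For example, plain CD applied to $\frac12\|X-M\|_F^2$ only adds eigenvectors of $M$ with positive eigenvalues. Appendix E shows that such behavior is nongeneric. Up to a constant, any quadratic objective can be written in the form used below.

**Proposition 2.** *Fix $X^\star,Z\in\mathbf S^n_+$ with $X^\star Z=0$ and ranks $d$ and $n-d$. Let $0\le r<d<n$ and $m\ge d(d+1)/2$, and set*

$$
F(X)=\tfrac12\|G(X-X^\star)\|_2^2+\langle Z,X\rangle.
$$

*For Lebesgue-almost every $G$, the standing assumptions hold and $X^\star$ is the unique solution. Moreover, every run with stationary greedy steps has $X_k\notin\Phi$ for all $k\ge1$, and hence $\epsilon_k=\Theta(1/k)$.*

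**A deflated greedy step** The upper bound $2\kappa_r^2$ requires global solutions of the nonconvex problem (6). We now modify (6) so that stationary points already give a rate governed by the small eigenvalues of the solution.

Following [21], the implementation in [7] stores only the measurements of $X$ and a sketch $X\Omega$, for a fixed $\Omega\in\mathbf R^{n\times r}$. At termination it forms the Nyström approximation

$$
\hat X=X\Omega(\Omega^TX\Omega)^\dagger\Omega^TX.
$$

We use this approximation during the run. It equals $X^{1/2}\Pi X^{1/2}$, where $\Pi$ projects onto the range of $X^{1/2}\Omega$. Hence $X-\hat X\succeq0$ and $(X-\hat X)\Omega=0$. A *deflated greedy step* moves to any stationary point, with value at most $F(X)$, of

$$
\underset{t\in\mathbf R,\ U\in\mathbf R^{n\times r}}{\text{minimize}}\quad F\big(t^2(X-\hat X)+UU^T\big).\tag{7}
$$

A descent method can start from $t=1$ and a factor of $\hat X$. The new sketch is $U(U^T\Omega)$, so the storage remains $O(m+nr)$. Splitting the iterate into an explicit low-rank part and an aggregate resembles the spectral bundle method [12].

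**Theorem 4.** *Let $F$ be convex with an $L$-Lipschitz gradient and no nonzero direction of recession in $\mathbf S^n_+$. No assumption on its Hessian is needed. Take a deflated greedy step at every iteration, and make the valid choice $\eta_k=1$. Then*

$$
\limsup_kk\epsilon_k\le2L\tau^2,\qquad\text{where}\quad\tau=\sup_{X\in\mathcal X^\star}\mathbf{tr}(X-\hat X).
$$

*Suppose also that the solution is unique, that $\tau=0$, and that $F(X)-p^\star\ge\mu\|X-X^\star\|_F^2$ for some $\mu>0$ and all feasible $X$ near $X^\star$. Then the method reaches $X^\star$ in finitely many iterations.*

The proof is in Appendix F. For a unique solution and a standard Gaussian $\Omega$, the usual sketching bound [11, 17] states that

$$
\mathbf E\,\tau\le\Big(1+\frac{j}{r-j-1}\Big)\sum_{i>j}\sigma_i\qquad\text{for }j\le r-2.
$$

Also, $\tau=0$ almost surely if $X^\star$ has rank at most $r$. So one quantity controls both the accuracy of the final reconstruction and the asymptotic speed of the optimization.

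### 4.1 Examples

**Phase retrieval** The relaxation used in [7] is trace-regularized least squares, and the desired solution has rank one. When the solution is strictly complementary and has rank one, the lower bound in Theorem 3(b) is an exact limit. Appendix G gives the proof.

**Proposition 3.** *If $d=1$ and $Zq_0\ne0$, then CD without greedy steps satisfies $k\epsilon_k\to\|X^\star\|_H^2$. For quadratic $F$, this reads*

$$
F(X_k)-p^\star\sim\frac{2\,(F(0)-p^\star)}{k}.
$$

The relative error is thus asymptotically $2/k$, whatever the conditioning. This also shows that the constant $1/2$ in Theorem 1 is sharp. On the same instance, second-order stationary greedy steps of rank one give finite termination.

**A spiked spectrum** Suppose that the solution is unique, singular, and strictly complementary, and that the iterates stay off $\Phi$. Let its nonzero eigenvalues be $1$ with multiplicity three and a small $\sigma$ with multiplicity ten. Then $t_2\ge1$ and $t_3<9\sigma$. Raising the rank of the exact greedy step from two to three therefore multiplies the asymptotic error by a factor of order $\sigma^2$, up to conditioning. The exponent does not change until $r=13$.

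## Broader Impact

This work is theoretical. Its main practical use is to guide the choice of rank when memory is limited.

# A Proof of Theorem 1

Define $Ax=(Gx,z^Tx)$. Since $c=z-G^T\nabla f(y^\star)$, the value $F(x)$ depends only on $Ax$. It follows that

$$
\mathcal X^\star=\{x\in K\mid Ax=Ax^\star\},\qquad K\cap\ker A=\{0\}.
$$

The second identity holds because $F$ has no nonzero direction of recession in $K$.

**Lemma 1.** *If $\mathcal M$ contains no pair $(\bar x,1)$ with $\bar x\in\mathcal X^\star$, then there is an $M>0$ such that*

$$
|\alpha|+\|u\|\le M\big(\|u-\alpha x^\star\|_H+z^Tu\big)\qquad\text{for all }(u,\alpha)\in\mathcal M,\tag{8}
$$

*and $\kappa(\mathcal M)\ge1/M$. Otherwise $\kappa(\mathcal M)=0$.*

*Proof.* By homogeneity and compactness, (8) holds if its right side vanishes only at the zero move. If it vanishes, then $Au=\alpha Ax^\star$. For $\alpha>0$, this makes $u/\alpha$ a solution, which is excluded. For $\alpha\le0$, the point $u+|\alpha|x^\star$ lies in $K\cap\ker A$. Since $K$ is pointed and $x^\star\ne0$, we get $u=0$ and $\alpha=0$.

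In any decomposition in (4), each $z^Tu_i$ is zero. Summing (8) then gives $\kappa\ge1/M$. The last claim is immediate from (4). ∎

The next lemma is a dual description of $\kappa$.

**Lemma 2.** *If $0<\kappa'<\kappa<\infty$, there are $\tilde\kappa>\kappa'$ and $p\in\mathbf R^{m+1}$ such that*

$$
\|u-\alpha x^\star\|_H\ge\tilde\kappa\alpha-p^TA(u-\alpha x^\star)\qquad\text{for all }(u,\alpha)\in\mathcal M.\tag{9}
$$

*Proof.* Consider the cone

$$
\mathcal C=\{(A(u-\alpha x^\star),\alpha,t)\mid(u,\alpha)\in\mathcal M,\ t\ge\|u-\alpha x^\star\|_H\}.
$$

The quantity $t+z^Tu$ is a linear function of such a point. By (8), it is at least a positive multiple of $|\alpha|+\|u\|+t$. The slice of $\mathcal C$ on which it equals one is therefore compact and generates $\mathcal C$. Hence $\mathbf{conv}\,\mathcal C$ is closed.

By (4), the point $(0,1,t)$ belongs to $\mathbf{conv}\,\mathcal C$ for $t>\kappa$, but not for $t=\kappa'$. Separation gives a linear functional $(p,a,b)$ that is nonnegative on $\mathbf{conv}\,\mathcal C$ and has $a+b\kappa'<0$. Since $a+bt\ge0$ for $t>\kappa$, we have $b>0$. Scale so that $b=1$, and set $\tilde\kappa=-a$. ∎

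Now take a sequence satisfying (5), and write

$$
h_j=F(w_j)-p^\star,\qquad\ell_j=z^Tw_j\ge0,\qquad\Delta_j=w_{j+1}-w_j.
$$

By convexity, $h_j$ is eventually nonincreasing. If its limit is positive, the theorem is trivial, so assume $h_j\to0$. Then $w_j$ is bounded and $Gw_j\to y^\star$. Taylor's theorem and (5) give

$$
h_j=\ell_j+\big(\tfrac12+o(1)\big)\|w_j-x^\star\|_H^2,\qquad h_j-h_{j+1}\ge\big(\tfrac12-o(1)\big)\|\Delta_j\|_H^2.\tag{10}
$$

In particular, $A(w_j-x^\star)=O(\sqrt{h_j})$. Substitute

$$
u_j-\alpha_jx^\star=\Delta_j+\alpha_j(w_j-x^\star)\tag{11}
$$

into (8), and absorb the resulting term $O(\sqrt{h_j})|\alpha_j|$ into the left side. For large $j$, this gives

$$
|\alpha_j|+\|u_j\|\le2M\big(\|\Delta_j\|_H+z^T\Delta_j\big)=O(\sqrt{h_j}).\tag{12}
$$

So $\alpha_j\to0$, and for large $a$ we may define $\Theta_{a,b}=-\sum_{j=a}^{b-1}\log(1-\alpha_j)$.

**Lemma 3.** *For each $\kappa'\in(0,\kappa)$ there is a $C$ such that, for all large $a$ and all $b>a$,*

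$$
\sum_{j=a}^{b-1}\|\Delta_j\|_H\ge\kappa'\,\Theta_{a,b}-C\sqrt{h_a}.
$$

*Proof.* Substituting (11) into (9) and using $\alpha_j\to0$ gives

$$
\|\Delta_j\|_H\ge-\tilde\kappa\log(1-\alpha_j)-p^TA\Delta_j-o(1)|\alpha_j|.
$$

Choose $\zeta>0$ with $\tilde\kappa\ge(1+\zeta)\kappa'$. By (12), the error term is at most $\zeta(\|\Delta_j\|_H+z^T\Delta_j)$ for large $j$. Summing gives

$$
(1+\zeta)\sum_{j=a}^{b-1}\|\Delta_j\|_H\ge\tilde\kappa\,\Theta_{a,b}-p^TA(w_b-w_a)-\zeta z^T(w_b-w_a).
$$

The last two terms are $O(\sqrt{h_a})$. This proves the claim when $\Theta_{a,b}\ge0$, and it is trivial otherwise. ∎

**Discarding is necessary** We claim that, for each sufficiently large $a$, there is a $c_a>0$ with

$$
h_b\ge c_a\,e^{-\omega\Theta_{a,b}}\qquad\text{for all }b>a.\tag{13}
$$

Here $\omega=2$ under the first hypothesis of the theorem and $\omega=1$ under the second.

Under the second hypothesis, $\ell_{j+1}\ge(1-\alpha_j)\ell_j$ shows that $\ell_a>0$ for all large $a$. It also gives $h_b\ge\ell_b\ge e^{-\Theta_{a,b}}\ell_a$.

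Under the first hypothesis, note that once $\alpha_j<1$, any face containing $w_{j+1}$ contains $w_j$ and $u_j$. So the smallest face containing $w_j$ is eventually a fixed face $\Psi$, and $\Psi\not\subset\Phi$. The relative interior of $\Psi$ contains no solution, since otherwise $\Psi\subset\Phi$. Thus $Ax^\star$ lies in the closure of the cone $A\Psi$ but not in its relative interior.

Proper separation gives a vector $g$ such that $g^TAx^\star=0$, while $g^TA$ is nonnegative on $\Psi$ and positive on its relative interior. Therefore

$$
0<e^{-\Theta_{a,b}}g^TAw_a\le g^TAw_b=g^TA(w_b-x^\star)=O(\sqrt{h_b}).
$$

Squaring proves (13).

**Balancing the bounds** Suppose that $h_j\le B/j$ for all large $j$. Fix $\kappa'\in(0,\kappa)$, $\zeta>0$, and a large $a$. Summation by parts gives

$$
\sum_{j=a}^{b-1}j(h_j-h_{j+1})\le ah_a+\sum_{j=a+1}^{b-1}h_j\le B\log b+O(1).
$$

By Cauchy-Schwarz and (10),

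$$
\sum_{j=a}^{b-1}\|\Delta_j\|_H\le\Big(\sum_{j=a}^{b-1}\frac1j\Big)^{1/2}\Big(\sum_{j=a}^{b-1}j\|\Delta_j\|_H^2\Big)^{1/2}\le\sqrt{(2+\zeta)B}\,\log b+O(1).
$$

On the other hand, (13) gives $\Theta_{a,b}\ge\omega^{-1}\log b-O(1)$. Lemma 3 now implies $\sqrt{(2+\zeta)B}\ge\kappa'/\omega$. Letting $\zeta\to0$ and $\kappa'\to\kappa$ gives $B\ge\kappa^2/(2\omega^2)$, which proves the theorem. Lipschitz continuity of $\nabla F$ was not used.

**Proof of Corollary 1** Let $K$ be the cone generated by $(\mathbf{conv}\,\mathcal A)\times\{1\}$, and set

$$
\tilde F(x,s)=F(x)-(\nabla F(x^\star)^Tx^\star)(s-1)+\tfrac12(s-1)^2.
$$

The gradient at $(x^\star,1)$ is nonnegative on $K$ and orthogonal to $(x^\star,1)$, so this point is optimal. Strict convexity in $(Gx,s)$ shows that the solution set is $\mathcal X^\star\times\{1\}$. It is compact, so $\tilde F$ has no nonzero direction of recession in $K$.

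The points $(x_k,1)$ satisfy (5) with $\mathcal M=\{(\alpha(a,1),\alpha)\mid a\in\mathcal A,\ \alpha\ge0\}$. For this set, (4) is the infimum in the corollary. It is finite, and it is positive by Lemma 1. Theorem 1 applies.

# B Proof of Theorem 2

We may assume that no iterate is optimal. Define

$$
w_{2k}=\eta_kx_k,\qquad w_{2k+1}=\eta_kx_k+\theta_kv_k.
$$

The values $h_j$ decrease to zero, and $h_{2k}\le\epsilon_k\le h_{2k-1}$. Hence the upper and lower limits of $k\epsilon_k$ are half those of $jh_j$.

**The lower bound** The line searches in lines 3 and 6 satisfy (5) with equality for $k\ge1$. Consider a greedy step $x_+=sx+u$. Since $D$ is closed and contains no solution, $\inf_DF>p^\star$, so $s>0$ for large $k$. Stationarity then gives $\nabla F(x_+)^Tx=\nabla F(x_+)^Tx_+=0$, and (5) holds.

For large $k$ we also have $Gx_+\ne0$, because $Ax^\star=(y^\star,0)\ne0$. The function $F(\eta x_+)$ is then strictly convex, so the next rescaling has $\eta=1$. Thus each passage from $w_j$ to $w_{j+1}$ is eventually a single move satisfying (5). If $x_k\notin\Phi$ infinitely often, Theorem 1 gives (b).

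**Linear convergence in the face** Suppose that $w=w_{2k}\in\Phi$, and put $h=h_{2k}$. Choose $e$ in the span of $\Phi$ with $Ae=A(w-x^\star)$ and $\|e\|=O(\sqrt h)$. Then

$$
\nabla F(w)^Te=\nabla F(w)^T(w-x^\star)\ge h.
$$

Since $x^\star$ is in the relative interior of $\Phi$, there is a fixed $\rho>0$ for which $v=x^\star-\rho e/\|e\|$ lies in $\Phi$. By (3), $\nabla F(w)^Tv\le-\rho h/\|e\|$. As $\|v\|\le\|x^\star\|+\rho$, it follows that $\lambda_k^2$ is at least a fixed positive multiple of $h$. The second inequality in (3) gives (a).

**The upper bound** We adapt the usual averaging argument for greedy methods [4, 8]. Fix $\kappa'>\kappa$. Choose a decomposition in (4) and numbers $b_i>\|u_i-\alpha_ix^\star\|_H$ with $\sum_ib_i=\kappa'$.

Let $w=w_{2k+1}$ and $h=h_{2k+1}$. The directions $u_i-\alpha_iw$ sum to a solution minus $w$. By convexity, some $i$ satisfies

$$
\nabla F(w)^T(u_i-\alpha_iw)\le-hb_i/\kappa'.
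$$

Take a step of length $s=h/(\kappa'b_i)$ in this direction. For large $k$, we have $s\alpha_i\le1$, so the resulting point is available to the greedy step. Also, the second derivative of $F$ in this direction is at most $b_i^2$ along the step. Therefore

$$
\epsilon_{k+1}\le h-\frac{shb_i}{\kappa'}+\frac{s^2b_i^2}{2}=h-\frac{h^2}{2\kappa'^2}.
$$

Since $h\le\epsilon_k$, this gives $1/\epsilon_{k+1}\ge1/\epsilon_k+1/(2\kappa'^2)$. Sum over $k$ and let $\kappa'\to\kappa$.

# C Proof of Theorem 3

**Part (a)** Let $X$ be the output of the greedy step and $S=\nabla F(X)$. Stationarity gives $SU=0$ and $\langle S,X\rangle=0$, so it suffices to show that $S\succeq0$. The standard inequality for smooth convex functions, together with (2), gives

$$
\|S-Z\|_2^2\le2L\big(F(X)-p^\star-\langle Z,X\rangle\big)<\delta^2.
$$

By Weyl's inequality, $S$ has at least $n-d$ positive eigenvalues. If $U$ has rank $r$, then $S$ also has at least $r\ge d$ zero eigenvalues, and we are done.

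Otherwise, choose a unit vector $b$ with $Ub=0$. Replacing $U$ by $U+sqb^T$ adds $s^2qq^T$ to $X$. Second-order stationarity then gives $q^TSq\ge0$ for every $q$.

**Part (b)** We use the sequence from Appendix B, now written $W_j$, with moves $(V_j,\alpha_j)$ and gradients $S_j=\nabla F(W_j)$. The estimates of Appendix A apply. All statements below are for large $j$, and $C$ denotes constants independent of $j$. The traces $\mathbf{tr}\,W_j$ are bounded above and away from zero.

Strict complementarity gives $\Phi=\{X\succeq0\mid\langle Z,X\rangle=0\}$. So $\ell_j>0$, and

$$
\ell_{j+1}\ge(1-\alpha_j)\ell_j=(1-o(1))\ell_j.\tag{14}
$$

The goal is to prove that $h_j/\ell_j\to1$. Lemma 3 can then be applied on every short window.

Let $P$ project onto $\ker Z$, and let $Q=I-P$. Give $\mathbf R^m$ the inner product $\langle a,b\rangle_H=a^THb$, with norm $|\cdot|$. The subspace $\mathcal Y=\{G(PBP)\mid B\in\mathbf S^n\}$ contains $y^\star$. Write

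$$
GW_j-y^\star=\mu_j+\nu_j,\qquad\mu_j\in\mathcal Y,\quad\nu_j\in\mathcal Y^\perp.
$$

By Taylor's theorem, there are vectors $\xi_j=o(\sqrt{h_j})$ such that

$$
\langle S_j-Z,B\rangle=\langle\mu_j+\nu_j+\xi_j,GB\rangle_H\qquad\text{for all }B.\tag{15}
$$

For $V\succeq0$, we have $V-PVP=QV+VQ-QVQ$. Also $\|QV\|_F^2\le\mathbf{tr}\,V\,\mathbf{tr}(QV)$ and $\delta\,\mathbf{tr}(QV)\le\langle Z,V\rangle$. Hence

$$
|G(V-PVP)|^2\le C\,\mathbf{tr}\,V\,\langle Z,V\rangle.\tag{16}
$$

Taking $V=W_j$ shows that $|\nu_j|^2\le C\ell_j$.

*Step 1: the error along the face.* Let $j$ be even and $\lambda=\lambda_{\min}(S_j)<0$. By (3), $\langle S_j-\lambda I,X^\star\rangle\le|\lambda|\,\mathbf{tr}\,X^\star$. Since $S_j-\lambda I\succeq0$ and $X^\star$ is positive definite on $\ker Z$, this gives $\|PS_jP\|_F\le C|\lambda|$.

Choose $B=PBP$ with $GB=\mu_j$ and $\|B\|_F\le C|\mu_j|$. Then (15) gives $|\mu_j|\le C|\lambda|+|\xi_j|$, and (3) gives $\lambda^2\le2L(h_j-h_{j+1})$. Thus

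$$
|\mu_j|^2\le C(h_j-h_{j+1})+o(h_j)\qquad\text{for even }j.\tag{17}
$$

For odd $j$, use $|\mu_j|\le|\mu_{j+1}|+\|\Delta_j\|_H$ and (10). In both cases, $|\mu_j|^2\le C(h_j-h_{j+2})+o(h_j)$. Inserting this in (10) gives, for some $C>1$,

$$
h_{j+2}\le\Big(1-\frac1C+o(1)\Big)h_j+\frac{\ell_j+|\nu_j|^2}{C}.
$$

Divide by $\ell_{j+2}$, use (14), and iterate over each parity of $j$. The result is

$$
\limsup_j\frac{h_j}{\ell_j}\le1+\limsup_j\frac{|\nu_j|^2}{\ell_j}<\infty.\tag{18}
$$

*Step 2: the error across the face.* Let $i$ be the even index in $\{j,j+1\}$. Then $S_iV_j=\lambda V_j$ for some $\lambda\le0$. For $i=j$, this is the eigenvector equation. For $i=j+1$, it follows from stationarity or from $V_j=0$.

Put $B=V_j-PV_jP$ and $s=\langle Z,V_j\rangle=\langle Z,B\rangle$. Since $S_i\to Z$, we have $QS_iQ\succeq0$, and so

$$
\langle S_i,B\rangle=2\lambda\,\mathbf{tr}(QV_j)-\langle S_i,QV_jQ\rangle\le0.
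$$

Let $\pi$ be the projection of $GB$ onto $\mathcal Y^\perp$, so that $\nu_{j+1}=(1-\alpha_j)\nu_j+\pi$. By (15), (16), and the arithmetic-geometric mean inequality,

$$
\langle\nu_i,\pi\rangle_H\le-s+|\mu_i+\xi_i|\,|GB|\le-\frac s2+C\,\mathbf{tr}\,V_j\,|\mu_i+\xi_i|^2.
$$

Also $|\pi|^2\le s$, by (16) and $V_j\to0$. For either value of $i$, expanding a square gives

$$
|\nu_{j+1}|^2\le(1-\alpha_j)^2|\nu_j|^2+2\langle\nu_i,\pi\rangle_H+|\pi|^2.
$$

Combining these bounds with (17) yields

$$
|\nu_{j+1}|^2\le(1-\alpha_j)^2|\nu_j|^2+\mathbf{tr}\,V_j\,\big(C(h_j-h_{j+2})+o(h_j)\big).\tag{19}
$$

Define

$$
\rho_j=\frac{|\nu_j|^2}{\ell_j\,\mathbf{tr}\,W_j},\qquad\beta_j=\frac{\mathbf{tr}\,V_j}{\mathbf{tr}\,W_{j+1}}\in[0,1).
$$

Then $(1-\alpha_j)\mathbf{tr}\,W_j=(1-\beta_j)\mathbf{tr}\,W_{j+1}$. Divide (19) by $\ell_{j+1}\mathbf{tr}\,W_{j+1}$. Using (14), (18), and $\mathbf{tr}\,V_j=O(\sqrt{h_j})$ from (12), we get

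$$
\rho_{j+1}\le(1-\beta_j)\rho_j+o(1)\beta_j+C\big(\sqrt{h_j}-\sqrt{h_{j+2}}\big).
$$

The last term is summable. Moreover $\sum_j\beta_j=\infty$, because the positive sequence $\ell_j/\mathbf{tr}\,W_j$ tends to zero and is multiplied by at least $1-\beta_j$ at each step. Unrolling the recursion shows that $\rho_j\to0$. By (18) and $h_j\ge\ell_j$, we conclude that $h_j/\ell_j\to1$. Then (14) also gives $h_{j+1}/h_j\to1$.

*Step 3: short windows.* Fix $R>1$ and $\kappa'\in(0,\kappa_r)$. Split the indices into consecutive windows $[a,b)$, where $b$ is the first index with $h_b\le h_a/R$. As $a\to\infty$, we have $h_a/h_b\to R$ and

$$
\Theta_{a,b}\ge\log(\ell_a/\ell_b)=\log R+o(1).
$$

Lemma 3, Cauchy-Schwarz, and (10) give

$$
(\kappa'\log R)^2\le(2+o(1))(b-a)(h_a-h_b).
$$

Since $(h_a-h_b)(1/h_b-1/h_a)\to(R-1)^2/R$, this becomes

$$
b-a\ge(c_R-o(1))\Big(\frac1{h_b}-\frac1{h_a}\Big),\qquad c_R=\frac{\kappa'^2R\log^2R}{2(R-1)^2}.
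$$

Summing over windows shows that $\liminf ah_a\ge c_R$ along their endpoints. Inside a window, $jh_j\ge ah_a/R$. Letting $R\to1$ and $\kappa'\to\kappa_r$ gives $\liminf jh_j\ge\kappa_r^2/2$, and hence $\liminf k\epsilon_k\ge\kappa_r^2/4$.

# D Proof of Proposition 1

Suppose that the range of $B$ lies in that of $X^\star$ and that $\|B\|_H=0$. Then $X^\star+sB$ is a solution for small $s$, so $B=0$. Hence we can take $\gamma_->0$.

Every matrix $V_i$ in a decomposition (4) satisfies $0\preceq V_i\preceq X^\star$, so its range lies in that of $X^\star$. It therefore suffices to prove $t_r/3\le\kappa_F\le2t_r$, where $\kappa_F$ is (4) with the Frobenius norm. Put $a=(\sum_{i>r}\sigma_i^2)^{1/2}$ and $b=\sum_{i>r}\sigma_i$.

For the upper bound, split the spectral decomposition of $X^\star$ into consecutive blocks $B_0,B_1,\ldots$ of $r$ eigenvalues, padding with zeros. Use the moves $(B_0,1)$ and $(B_i,0)$ for $i\ge1$. The first two cost at most $a$ each, and $\|B_{i+1}\|_F\le\mathbf{tr}\,B_i/\sqrt r$ for $i\ge1$. The total is at most $2a+b/\sqrt r\le2t_r$.

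For the lower bound, let $V\succeq0$ have rank at most $r$. The Eckart-Young theorem gives $\|V-\alpha X^\star\|_F\ge|\alpha|a$, and summing over a decomposition gives $\kappa_F\ge a$. Let $\Pi$ project onto the eigenvectors of $X^\star$ after the $r$th. Then

$$
\mathbf{tr}(\Pi V)\le\sqrt r\,\|\Pi V\Pi\|_F\le\sqrt r\,\big(\|V-\alpha X^\star\|_F+|\alpha|a\big)\le2\sqrt r\,\|V-\alpha X^\star\|_F.
$$

Summing gives $b\le2\sqrt r\,\kappa_F$. Thus $t_r\le3\kappa_F$.

# E Proof of Proposition 2

Almost every $G$ is injective on the span of $\{X\succeq0\mid ZX=0\}$, which has dimension $d(d+1)/2$. For such $G$, the solution $X^\star$ is unique, and the standing assumptions hold.

Suppose that $X_k\in\Phi$ for some $k\ge1$. If no greedy step so far had $t=0$, then $X_k$ dominates a positive multiple of $q_0q_0^T$. Otherwise, it dominates a positive multiple of the output $W=UU^T$ of the last such step. Since $\Phi$ is a face, one of the following holds.

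1. Some unit vector $q\in\ker Z$ is an eigenvector of $G^*GX^\star$.
2. Some $W\in\Phi$ of rank $s\in\{1,\ldots,r\}$ satisfies $\big(G^*G(W-X^\star)\big)W=0$.

Write $GX=(\langle G_i,X\rangle)_{i=1}^m$ and fix a symmetric matrix $E$. We claim that the map

$$
G\mapsto Y=G^*GE=\sum_i\langle G_i,E\rangle G_i
$$

is a submersion onto its image in $\mathbf S^n$ wherever $g=GE\ne0$. In the direction $\dot G_i=g_iB$, its derivative is $\langle B,E\rangle Y+\|g\|_2^2B$. If this vanishes, pairing with $E$ gives $2\|g\|_2^2\langle B,E\rangle=0$, and then $B=0$. So this linear function of $B$ is invertible, and the derivative maps onto all of $\mathbf S^n$.

In case 1, take $E=X^\star$. For fixed $q$, the condition $Yq\in\mathbf Rq$ has codimension $n-1$. The vector $q$ ranges over a set of dimension $d-1$.

In case 2, take $E=W-X^\star$, which is nonzero because $s<d$. For fixed $W$, the condition $YW=0$ has codimension $ns-s(s-1)/2$. The matrix $W$ ranges over a set of dimension $ds-s(s-1)/2$.

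In both cases, $GE\ne0$ by injectivity, and the codimension exceeds the number of parameters because $d<n$. The exceptional maps $G$ thus lie in a semialgebraic set of less than full dimension, which is null. For all other $G$, Theorem 3(b) and (2) give $\epsilon_k=\Theta(1/k)$.

# F Proof of Theorem 4

Let $k\ge1$ and $S=\nabla F(X_k)$. Stationarity in (7) gives $SU=0$ and $\langle S,X_k\rangle=0$, so $\eta_k=1$ is a valid choice. Since $X_k\Omega=UU^T\Omega$, it also gives

$$
SX_k\Omega=0.
$$

For any solution $Y$, set $N=\Omega\big((\Omega^TY\Omega)^\dagger\big)^{1/2}$ and $E=(Y-X_k)N$. Then $\hat Y=(X_kN+E)(X_kN+E)^T$ and $SX_kN=0$. It follows that $\langle S,\hat Y\rangle=\langle S,EE^T\rangle$. By convexity,

$$
\epsilon_k\le-\langle S,Y\rangle=-\langle S,Y-\hat Y+EE^T\rangle\le|\lambda_k|\big(\tau+\|N\|_2^2\,\|X_k-Y\|_F^2\big).\tag{20}
$$

Assume that no iterate is optimal. By (2), every subsequence of iterates has a further subsequence converging to some solution $Y$. Applying (20) with that $Y$ shows that $\limsup\epsilon_k/|\lambda_k|\le\tau$. By (3),

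$$
\frac1{\epsilon_{k+1}}-\frac1{\epsilon_k}\ge\frac{\epsilon_k-\epsilon_{k+1}}{\epsilon_k^2}\ge\frac{\lambda_k^2}{2L\epsilon_k^2}.
$$

Summing proves that $\limsup k\epsilon_k\le2L\tau^2$.

Under the additional assumptions, (20) gives $\epsilon_k\le|\lambda_k|\,\|N\|_2^2\,\epsilon_k/\mu$ for large $k$. But $\lambda_k\to0$ by (3), which forces $\epsilon_k=0$. So some iterate must be optimal.

# G Proof of Proposition 3

Since $d=1$ and $X^\star\ne0$, the solution is unique and strictly complementary. Every $X_k$ with $k\ge1$ dominates a positive multiple of $q_0q_0^T$, so it lies outside $\Phi$. Put $N=\|X^\star\|_H^2$ and $\sigma=\mathbf{tr}\,X^\star$. Theorem 3(b) with $r=0$ gives $\liminf k\epsilon_k\ge N$.

For the reverse inequality, let $W=W_{2k}$ and $W'=W+\theta qq^T=W_{2k+1}$, with gradients $S$ and $S'$. Because $S\to Z$, we have $qq^T\to X^\star/\sigma$. The line searches give $\langle S,W\rangle=0$ and $q^TS'q=0$. Taylor's theorem therefore yields

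$$
|\lambda_k|=\langle S'-S,qq^T\rangle=\theta\Big(\frac N{\sigma^2}+o(1)\Big),\qquad\langle S',W'\rangle=\langle S'-S,W\rangle=\theta\Big(\frac N\sigma+o(1)\Big).
$$

Similarly, the next rescaling satisfies $\langle S',W'\rangle=(1-\eta_{k+1})(N+o(1))$. Hence $\|\Delta_{2k}\|_H$ and $\|\Delta_{2k+1}\|_H$ both equal $(1+o(1))\sigma|\lambda_k|/\sqrt N$.

By (3), $\sigma|\lambda_k|\ge h_{2k}$. Applying (10) to the two moves gives

$$
h_{2k}-h_{2k+2}\ge(1-o(1))\frac{h_{2k}^2}{N},
$$

and so $\limsup k\epsilon_k\le N$. Finally, for quadratic $F$, expanding about $X^\star$ gives $F(0)-p^\star=N/2$.
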